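# Weak Coupling and Discontinuous Transitions in a Stochastic SIS Bi-Virus Model with One Sparse and One High-Degree Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact $4^n$-state Markov process of two coupled susceptible-infected-susceptible (SIS) viruses with homogeneous rates. Virus 1 spreads over a sparse layer that looks locally like an infinite vertex-transitive graph $G$. Virus 2 spreads over any regular layer of degree $k\gg\log n$. In the mean-field model of such a network, two subcritical viruses can persist only if they cooperate strongly.

We prove that the exact process behaves differently when the sparse layer is a ring. For every cooperative coupling, however weak, there are infection rates at which each virus alone dies out in time $O(\log n)$, while the two together, started from full infection, keep positive prevalence for a time $e^{ck}$. In the large-network limit, the onset of this endemic state is discontinuous. For general $G$, arbitrarily weak cooperation can sustain two subcritical viruses in that limit if, and only if, the single-virus prevalence on $G$ has unbounded slope at its threshold. Under the same condition, arbitrarily weak competition produces bistability at suitable infection rates. The condition fails on regular trees of degree at least three and on high-dimensional lattices. We verify it for the ring by proving that the prevalence exponent of the one-dimensional contact process is strictly less than one.

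## 1. Introduction

Infections rarely circulate alone, and carrying one pathogen often changes a host's susceptibility to another. Building on Beutel et al. (2012), Gracy et al. (2022) describe this situation by a Markov process with $4^n$ states. Two SIS viruses spread over two possibly different layers on $n$ agents. Carrying virus $m$ multiplies the rate of catching the other virus by a coupling parameter $\epsilon^{(m)}$. The viruses cooperate if both parameters exceed one, compete if both are below one, and are independent if both equal one.

Gracy et al. analyze the mean-field approximation of this process. They prove that two subcritical viruses die out when $\epsilon^{(1)},\epsilon^{(2)}\le1$. Their simulations show extinction at coupling $2$ and persistence at coupling $1000$. This raises a basic question for eradication: how strong must the coupling be before it is no longer enough to bring each virus below its own threshold?

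Mean-field theory answers that the coupling must be substantial. In a well-mixed population, subcritical persistence and a discontinuous transition appear only beyond a critical coupling (Chen et al., 2017). On regular layers, subcritical persistence requires $(\epsilon^{(1)}-1)(\epsilon^{(2)}-1)\ge1$; see Section 7.

Much less is known for exact processes. The closest rigorous work is that of Durrett and Yao (2020), on two contact processes that share the lattice $\mathbb Z^D$ and cooperate through their healing rates. They prove that strong cooperation lowers the threshold and that the resulting transition is continuous. They conjecture that weak cooperation lowers the threshold too.

The closest idea comes from percolation. Bashan et al. (2013) argued, using a self-consistency equation and simulations, that interdependent lattices collapse abruptly under any amount of long-range dependency, because the order parameter of a single lattice has infinite slope at its threshold. We prove that this mechanism operates in the coupled SIS process, and that it gives an exact criterion there.

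Throughout, rates are homogeneous, the first layer looks locally like a transitive graph $G$, and the second layer is regular of degree $k\gg\log n$. In this setting we contribute the following.

i) On $\mathbb Z$, the single-virus prevalence at distance $\Delta$ above the threshold is at least $c\Delta^{1-\alpha}$ for some $\alpha>0$; see Theorem 1.

ii) In the large-network limit, arbitrarily weak cooperation can sustain two subcritical viruses if, and only if, the single-virus prevalence on $G$ has unbounded slope at the threshold; see Theorem 2. The transition is then discontinuous; see Theorem 3.

iii) On a finite ring, the two subcritical viruses survive from full infection for a time exponential in $k$, whatever the second layer is; see Theorem 4.

iv) Under the slope condition, for every sufficiently weak competition there are rates at which whichever virus is established excludes the other in the large-network limit; see Theorem 5.

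Sections 2 and 3 give the model and the questions. Section 4 treats a single virus, Section 5 cooperation, and Section 6 competition. Section 7 compares the results with the mean-field model, and Section 8 concludes. The longer proofs are in the Appendix.

*Notation:* We write $[n]=\{1,\dots,n\}$, and $x\sim y$ for neighbors in the first layer. The letters $c$ and $C$ denote positive constants that may change from line to line. One process *dominates* another if the two can be coupled so that the first is at least as large at every node and time.

## 2. The Model

Let $\xi_i\in\{0,1\}$ and $\eta_i\in\{0,1\}$ indicate whether agent $i\in[n]$ carries virus 1 and virus 2, respectively. Virus 1 spreads over an undirected graph $G_n$. Virus 2 spreads over an undirected $k$-regular graph, in which agent $i$ has neighbor set $\mathcal N_i$. Define the local prevalences
$$u_i=\frac1k\sum_{j\in\mathcal N_i}\xi_j,\qquad v_i=\frac1k\sum_{j\in\mathcal N_i}\eta_j .$$
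By regularity, their averages over $i$ are the fractions of agents carrying each virus.

We scale time so that virus 1 heals at rate one, and we put $\kappa_m=\epsilon^{(m)}-1$. The transitions are
$$
\begin{aligned}
&\xi_i:0\to1\ \text{ at rate }\ \lambda(1+\kappa_2\eta_i)\textstyle\sum_{j\sim i}\xi_j, &&\xi_i:1\to0\ \text{ at rate }1,\\
&\eta_i:0\to1\ \text{ at rate }\ \delta R\,(1+\kappa_1\xi_i)\,v_i, &&\eta_i:1\to0\ \text{ at rate }\delta .
\end{aligned}\tag{1}
$$
This is the $4^n$-state process of Gracy et al. (2022), with infection rate $\lambda$ on each edge of the first layer and $\delta R/k$ on each edge of the second. The healing rate $\delta>0$ is arbitrary and fixed.

We build all processes from common Poisson marks, with a mark triggering a transition when its uniform label lies below the current rate. If $\kappa_1,\kappa_2\ge0$, this coupling preserves the coordinatewise order of $(\xi,\eta)$. If $\kappa_1,\kappa_2\le0$, it preserves the order of $(-\xi,\eta)$.

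## 3. Problem Formulation

### 3.1 Problem Statements

We ask four questions about process (1).

(i) On which networks can arbitrarily weak cooperation sustain two viruses that would each die out alone?

(ii) When it can, does the endemic state appear continuously?

(iii) How long does that state last on a finite network?

(iv) Can arbitrarily weak competition make the outcome depend on which virus arrives first?

### 3.2 Key Assumptions and Preliminaries

**Assumption 1.** $G$ is a connected, infinite, vertex-transitive graph of finite degree $d$, with a root $o$. For each $r$ and all sufficiently large $n$, every ball of radius $r$ in $G_n$ is isomorphic, as a rooted graph, to the ball of radius $r$ around $o$.

**Assumption 2.** The second layer is any $k$-regular graph, where $k/\log n\to\infty$.

Here $n$ may tend to infinity along a subsequence. Assumption 1 covers rings ($G=\mathbb Z$), tori ($G=\mathbb Z^D$), and regular graphs of growing girth ($G$ a regular tree).

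Virus 1 alone on $G$ is the contact process. Let $\theta(\lambda)$ be its probability of surviving forever from one infected node. By self-duality, the prevalence from full infection decreases to $\theta(\lambda)$ (Liggett, 1999). Let $\lambda_c=\inf\{\lambda:\theta(\lambda)>0\}\in(0,\infty)$. Virus 1 is *subcritical* if $\lambda<\lambda_c$, and virus 2 is *subcritical* if $R<1$. We call $G$ **steep** if
$$\limsup_{\Delta\downarrow0}\frac{\theta(\lambda_c+\Delta)}{\Delta}=\infty .$$

For a continuous $f:[0,\infty)\to[0,1]$, the process *driven by $f$* is obtained by replacing every $v_i$ in (1) with $f(t)$. It is defined on $G$ as well as on $G_n$.

**Proposition 1.** *Let Assumptions 1 and 2 hold, let $\kappa_1\kappa_2\ge0$, and let the initial states of the agents be i.i.d. with a fixed law. There is a unique function $v$ such that the process on $G$ driven by $v$ satisfies $P(\eta_o(t)=1)=v(t)$. With $u(t)=P(\xi_o(t)=1)$, process (1) satisfies, for every $T$,*
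$$\max_{i}\sup_{t\le T}\big(|u_i(t)-u(t)|+|v_i(t)-v(t)|\big)\to0\quad\text{in probability.}$$

The proof is in the Appendix. We call $(u,v)$ the *large-network limit*. It retains all correlations along the first layer. The forward equation gives
$$\dot v=\delta v\,\big[R(1-v+\kappa_1u^\circ)-1\big],\qquad u^\circ:=P(\xi_o=1,\eta_o=0)\in[u-v,\,u].\tag{2}$$

Suppose that $\kappa_1,\kappa_2\ge0$ and that all agents initially carry both viruses. By order preservation, the expected prevalences in (1) are nonincreasing in $t$ and nondecreasing in $\lambda$ and $R$. The same therefore holds for $u$ and $v$. We denote their limits as $t\to\infty$ by $u_\infty$ and $v_\infty$.

## 4. Analysis of the Single-Virus Threshold

On every transitive graph, $\theta(\lambda_c+\Delta)\ge c\Delta$ for small $\Delta$ (Aizenman and Jung, 2007). Steepness asks for more than this mean-field bound.

**Theorem 1.** *For $G=\mathbb Z$, there are $c>0$ and $\alpha\in(0,1)$ such that*
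$$\theta(\lambda_c+\Delta)\ge c\,\Delta^{1-\alpha}\qquad\text{for all }\Delta\in(0,1].$$
*In particular, $\mathbb Z$ is steep.*

The proof is in the Appendix. Theorem 1 is the contact-process analogue of the inequality of Kesten and Zhang (1987) for planar percolation. Related exponent inequalities for oriented percolation are due to Durrett and Tanaka (1989) and Duminil-Copin et al. (2018). We know of no reference for the statement above, so we prove it in full.

The opposite behavior is known elsewhere. The triangle condition implies $\theta(\lambda_c+\Delta)\le C\Delta$ (Barsky and Wu, 1998). It holds on regular trees of degree at least three (Schonmann, 1998) and on $\mathbb Z^D$ for large $D$ (Sakai, 2001). These graphs are therefore not steep.

## 5. Persistence of Subcritical Viruses

### 5.1 A Necessary and Sufficient Condition

**Theorem 2.** *Consider the large-network limit of (1) under Assumptions 1 and 2, started from full infection.*

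*i) If $G$ is steep, then for every $\epsilon^{(1)},\epsilon^{(2)}>1$ there are $\lambda_0<\lambda_c$ and $R_0<1$ such that $u_\infty>0$ and $v_\infty>0$ whenever $\lambda\ge\lambda_0$ and $R\ge R_0$.*

*ii) If $G$ is not steep, there is $\kappa_0=\kappa_0(G,\delta)>0$ such that $u_\infty=v_\infty=0$ whenever $\epsilon^{(1)},\epsilon^{(2)}\in[1,1+\kappa_0]$, $\lambda\le\lambda_c$ and $R\le1$.*

The proof is in the Appendix. It rests on a feedback loop. A prevalence $u$ of virus 1 supports a prevalence of order $\kappa_1u$ of a critical virus 2. This in turn raises the effective infection rate of virus 1 by an amount of order $\kappa_1\kappa_2u$. The loop sustains itself when $\theta(\lambda_c+c\kappa_1\kappa_2u)>u$, and on a steep graph this holds for some small $u$.

Theorem 2 settles Question (i). With Section 4, it gives the following.

**Corollary 1.** *Under Assumption 2, alternative i) of Theorem 2 holds when the first layer is a ring. Alternative ii) holds when it is a regular graph of fixed degree at least three and growing girth, or a torus of sufficiently high fixed dimension.*

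### 5.2 Discontinuity of the Transition

**Theorem 3.** *In the setting of Theorem 2 i), let $(\lambda,R)=s(\lambda_0,R_0)$. There are $s_*\in(0,1]$ and $\rho>0$ such that $u_\infty=v_\infty=0$ for $s<s_*$, while $u_\infty,v_\infty\ge\rho$ for $s>s_*$.*

The proof is in the Appendix. Thus both prevalences jump at a point where both viruses are subcritical, which settles Question (ii).

### 5.3 Survival Time on a Finite Ring

**Theorem 4.** *Let the first layer be the ring on $n$ nodes, and fix $\epsilon^{(1)},\epsilon^{(2)}>1$. There are $\lambda_0<\lambda_c$, $R_0<1$ and $\rho,c,C>0$ with the following property. For every $n$, every $k$-regular second layer, and all $\lambda\ge\lambda_0$, $R\ge R_0$ and $T\ge0$, process (1) started from full infection satisfies*
$$P\big(u_i(t)\ge\rho\text{ and }v_i(t)\ge\rho\text{ for all }i\in[n],\ t\le T\big)\ge1-Cn(1+T)e^{-ck}.$$

The proof is in the Appendix. Take $\lambda\in[\lambda_0,\lambda_c)$ and $R\in[R_0,1)$. Virus 1 alone then dies out in time $O(\log n)$, by exponential decay below $\lambda_c$ (Liggett, 1999). So does virus 2 alone, since its expected number of carriers is at most $ne^{-\delta(1-R)t}$. Under Assumption 2, the two together last for time $e^{ck/2}$ with probability tending to one. This time is exponential in $n$ when the second layer is complete. Theorem 4 thus gives a lower bound in answer to Question (iii).

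## 6. Mutual Exclusion under Weak Competition

**Theorem 5.** *Let Assumptions 1 and 2 hold, and let $G$ be steep. There is $\kappa_0=\kappa_0(G,\delta)>0$ such that, for all $\epsilon^{(1)},\epsilon^{(2)}\in[1-\kappa_0,1)$, one can find $\lambda>\lambda_c$, $R>1$ and $a_0>0$ for which the large-network limit has both of the following properties whenever $0<a\le a_0$.*

*i) If every agent initially carries virus 1, and each carries virus 2 independently with probability $a$, then $v(t)\to0$ and $\inf_tu(t)>0$.*

*ii) If every agent initially carries virus 2, and each carries virus 1 independently with probability $a$, then $u(t)\to0$ and $v(t)\to1-1/R$.*

The proof is in the Appendix. By Theorem 1, the result applies to the ring, so the answer to Question (iv) is yes.

## 7. Comparison to the Mean-Field Model

Let $y_i^{(m)}$ be the mean-field probability that agent $i$ carries virus $m$. Let $x_i^{(m)}\le y_i^{(m)}$ be the probability that it carries only virus $m$. On our networks, the equations of Gracy et al. (2022) give
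$$
\begin{aligned}
\dot y_i^{(1)}&=-y_i^{(1)}+\lambda\big(1-y_i^{(1)}+\kappa_2x_i^{(2)}\big)\textstyle\sum_{j\sim i}y_j^{(1)},\\
\dot y_i^{(2)}&=-\delta y_i^{(2)}+\tfrac{\delta R}{k}\big(1-y_i^{(2)}+\kappa_1x_i^{(1)}\big)\textstyle\sum_{j\in\mathcal N_i}y_j^{(2)} .
\end{aligned}
$$
The single-virus thresholds of this model are $d\lambda=1$ and $R=1$. We record an elementary fact for contrast.

**Proposition 2.** *Let the first layer be $d$-regular, and let $0<\kappa_1\kappa_2<1$.*

*i) If the viruses cooperate, $d\lambda\le1$ and $R\le1$, then every trajectory converges to the healthy state.*

*ii) If the viruses compete, $d\lambda>1$ and $R>1$, then at least one of the two single-virus endemic equilibria is unstable.*

*Proof.* i) Choose $w\in(\kappa_2,1/\kappa_1)$ and let $M=\max_i\max\{y_i^{(1)},wy_i^{(2)}\}$. A coordinate attaining the maximum has derivative at most $-(1-\kappa_2/w)M^2$ if it belongs to virus 1, and at most $-\delta(1/w-\kappa_1)M^2$ otherwise. Hence $M\to0$.

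ii) The two equilibria have constant prevalences $\bar u=1-1/(d\lambda)$ and $\bar v=1-1/R$. A small uniform amount of the absent virus grows at rate $\delta R(\bar v+\kappa_1\bar u)$ at the first, and at rate $d\lambda(\bar u+\kappa_2\bar v)$ at the second. Both rates can be nonpositive only if $\kappa_1\kappa_2\ge1$. ∎

The comparison is between phase diagrams, with each model measured against its own single-virus thresholds. When the first layer is a ring and the coupling is weak, the exact process has two phases that the mean-field model has at no infection rates.

## 8. Conclusion

For one sparse layer and one layer of degree $k\gg\log n$, we have shown that a single-virus quantity decides whether arbitrarily weak cooperation can sustain two subcritical viruses. On a ring it can, and the transition is discontinuous. On the same network, arbitrarily weak competition can produce bistability.

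Two problems remain open. Numerical exponents indicate that $\mathbb Z^2$ and $\mathbb Z^3$ are steep (Hinrichsen, 2000). A proof would extend Theorems 2 i), 3 and 5 to those lattices, but our proof of Theorem 1 is one-dimensional. Our arguments also need the high degree of the second layer, so they do not settle the conjecture of Durrett and Yao (2020), in which both viruses use the same lattice.

## Appendix

We use the graphical representation of the contact process. Each node has recovery marks at rate $1$, and each directed edge has arrows at rate $\lambda$. An *open path* moves forward in time, may follow arrows, and avoids recovery marks. An event is *increasing* if it is preserved by adding arrows and deleting recovery marks.

We use the Harris inequality, the Mecke formula and the Russo formula for Poisson processes (Last and Penrose, 2018), together with the following known facts.

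**(F1)** On $\mathbb Z$, two open paths that exchange order must meet. Conditionally on the leftmost open path from a point to time $T$ inside a given region, the marks strictly to its right have their original law. Hence the probability of two disjoint paths from given points is at most the probability that two independent copies contain one path each, the first strictly to the left of the second.

**(F2)** On $\mathbb Z$, $\theta(\lambda_c)=0$ (Bezuidenhout and Grimmett, 1990). If $r_t$ is the rightmost infected node when the process starts from $(-\infty,0]$, then $E r_t\ge(\lambda-\lambda_c)t$ for $\lambda\ge\lambda_c$ (Liggett, 1985, Sections VI.2–VI.3).

**(F3)** On $\mathbb Z$ with $\lambda>\lambda_c$, the upper invariant measure dominates a product measure of positive density (Liggett and Steif, 2006). The expected extinction time on a fully infected interval of $w$ nodes is at least $ce^{cw}$ (Durrett and Schonmann, 1988).

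**(F4)** Take at most $k$ nodes of a graph of maximum degree $d$, and variables $Y_j\in[0,1]$ determined by independent data within distance $r$ of node $j$. Then $P(|\sum_j(Y_j-EY_j)|>ak)\le2e^{-ck}$, with $c=c(a,r,d)$ (Janson, 2004).

**(F5)** If $k$ nodes change state only at the rings of independent Poisson clocks of rate at most $Q$, then more than $ak$ of them change in a given time interval of length $a/(2Q)$ with probability at most $e^{-a^2k/2}$. This is Hoeffding's inequality.

### Proof of Proposition 1

Fix $T$. For the process on $G$ driven by $f$, put $\Phi f(t)=P(\eta_o(t)=1)$ and $\Psi f(t)=P(\xi_o(t)=1)$.

The state at $(o,t)$ is determined by the marks and initial states in its *backward set*, which is obtained by following all potential virus-1 arrows backward in time. This set has at most $e^{Ct}$ nodes in expectation, and it is independent of the virus-2 marks. The processes driven by $f$ and $g$ can differ at $(o,t)$ only if the set contains a virus-2 mark that $f$ and $g$ treat differently. Hence, for some $L=L(T)$,
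$$|\Phi f-\Phi g|(t)+|\Psi f-\Psi g|(t)\le L\int_0^t|f-g|,\qquad t\le T.$$
Picard iteration gives a unique fixed point $v=\Phi v$.

Let $a>0$, and let $f_\pm=v\pm ae^{2Lt}$, truncated to $[0,1]$. Then $|\Phi f_\pm-v|$ and $|\Psi f_\pm-u|$ are at most $\frac a2e^{2Lt}$. Let $u_i^\pm,v_i^\pm$ be the local prevalences of the processes on $G_n$ driven by $f_\pm$.

Choose $r$ so that a backward set leaves the ball of radius $r$ with probability at most $a/20$. Replacing a node's state by $0$, or by $1$, on that event gives lower and upper bounds that depend only on nearby data. By Assumption 1, their means are within $a/20$ of the corresponding probabilities on $G$ once $n$ is large.

Apply (F4) on a fine time grid and (F5) between grid points, noting that $\Phi f_\pm$ and $\Psi f_\pm$ are Lipschitz in $t$. With probability at least $1-Cne^{-ck}$, which tends to one,
$$|v_i^\pm-\Phi f_\pm|\le a/4,\qquad |u_i^\pm-\Psi f_\pm|\le a/4\qquad\text{for all }i\text{ and }t\le T.$$
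On this event, $f_-\le v_i^-$ and $v_i^+\le f_+$. By induction over jump times, process (1) stays between the two driven processes, in the order of Section 2. Since $a$ is arbitrary, the claim follows. ∎

### Proof of Theorem 1

We need three lemmas. Let $H(w,t)$ be the probability that an open path inside $[0,w]\times[0,t]$ crosses the box from left to right. Let $V(w,t)$ be the probability of a crossing from bottom to top. Independence of disjoint regions gives
$$H(jw,t)\le H(w,t)^j,\qquad 1-H(w,jt)\le(1-H(w,t))^j .\tag{3}$$
By Pinsker's inequality, raising the rate from $\lambda_c$ to $\lambda_c+\Delta$ changes $H(w,t)$ and $V(w,t)$ by at most
$$C\Delta\sqrt{wt}.\tag{4}$$

The first lemma is a weak form of the box-crossing property. Duminil-Copin et al. (2018) prove that property for oriented percolation and indicate that it extends to the contact process. We give a direct proof of what we need, borrowing their zigzag construction and their finite-size criterion.

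**Lemma 1.** *There are $c_0,c>0$ such that, for all small $\Delta>0$, there are $J\ge c\log(1/\Delta)$ pairs $(w_l,\tau_l)$ with $w_{l+1}\ge2w_l$ and $\tau_{l+1}\ge3\tau_l$, each of which satisfies, at $\lambda=\lambda_c+\Delta$,*
$$H(8w,\tau)\ge c_0,\quad V(w,4\tau)\ge c_0,\quad H(w,3\tau)\le1-c_0,\quad V(6w,\tau)\le1-c_0.\tag{5}$$

*Proof.* We work at $\lambda_c$ unless stated otherwise.

*Step 1: a finite-size criterion.* There is $a_1>0$ such that, for all $w$ and $T$,
$$\min\{H(3w,T),V(w,2T)\}\le1-a_1.\tag{6}$$
To see this, call $(i,j)\in\mathbb Z^2$ good if three crossings exist:

- a vertical crossing of $[2iw,(2i+1)w]\times[jT,(j+2)T]$;
- a rightward crossing of $[2iw,(2i+3)w]\times[(j+1)T,(j+2)T]$;
- a leftward crossing of $[(2i-2)w,(2i+1)w]\times[(j+1)T,(j+2)T]$.

These events have an absolutely bounded range of dependence. If (6) failed for a small enough $a_1$, good sites would contain an infinite path with steps $(\pm1,1)$ with positive probability (Liggett et al., 1997). Its crossings would join into an infinite open path, contradicting (F2).

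*Step 2: polynomial crossing times.* Let $t(w)$ be the least $t$ with $H(w,t)=1/2$. It is nondecreasing in $w$. Put $t=t(w)$ and $\Delta'=c/\sqrt{wt}$. By (4), $H(w,t)\le3/4$ at rate $\lambda_c+\Delta'$. At that rate, (3) gives $P(r_t\ge jw)\le(3/4)^j$, so (F2) gives $\Delta't\le Er_t\le4w$. Therefore $t(w)\le Cw^3$.

Fix an integer $K\ge18$ with $2^{-K}<1/(18L^2)$, where $L=K^{12}$. Put $t_j=t(K^j)$, and call $j$ *regular* if $t_{j+2}\le Lt_j$. The product $\prod_{j<N}t_{j+2}/t_j$ has factors at least one and is at most $CK^{6N}$. Hence at least $N/2-C$ of the indices $j<N$ are regular.

*Step 3: crossings at a regular index.* Let $j$ be regular, $w=K^{j+1}$ and $g=t_j/3$. By (3) and regularity,
$$H(w,3g)\le2^{-K},\qquad H(Kw,3Lg)\ge1/2.\tag{7}$$
Let $p_q$ be the probability of an open path in the strip $[0,w]$ from $\{0\}\times[0,g)$ to $\{w\}\times[qg,(q+1)g)$. Let $p=\sup_{q\ge0}p_q$.

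A rightward crossing of $[0,w]\times[0,Ng]$ realizes one of at most $N^2$ time translates of these events. The Harris inequality gives
$$1-H(w,Ng)\ge(1-p)^{N^2}.\tag{8}$$
Taking $N=3L$ and using (7), we get $p\ge1/(18L^2)$. Since $p_0,p_1,p_2\le2^{-K}$, it follows that $p=\sup_{q\ge3}p_q$.

Fix $q\ge3$. For $0\le i<N$, require a path $\gamma_i$ as in the definition of $p_q$, shifted in time by $i(q-1)g$ and reflected when $i$ is odd. Then $\gamma_{i+1}$ starts while $\gamma_i$ is running, on the side where $\gamma_i$ will end, and it ends after $\gamma_i$ does. So the two paths meet. Also, $\gamma_{i+2}$ starts after $\gamma_i$ ends, so the meeting times are in order. The paths join into a vertical crossing of duration at least $Ng$. By the Harris inequality,
$$V(w,Ng)\ge p^N.\tag{9}$$

Choose an integer $M$ with $2^{-M}<a_1$, and let $\tau=6MLg$. By (3) and (7), $H(18w,\tau/2)>1-a_1$. Thus (6) gives $V(6w,\tau)\le1-a_1$. By (9), $p^{6ML}\le1-a_1$. So $p$ is bounded away from both $0$ and $1$, and (8) and (9) give the remaining inequalities in (5), with a constant independent of $j$.

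*Step 4: choosing the scales.* Since $\tau\ge t_j$, we have $H(w,3t_j)\le1-c$. By (3), there is a constant $j_0$ such that $t_{j'}\ge3t_j$ whenever $j'\ge j+j_0$. Keep every $j_0$-th regular index. Since $\tau\le Cw^3$, (4) shows that (5) persists at $\lambda_c+\Delta$, with half the constant, as long as $w\le c\Delta^{-1/2}$. This leaves at least $c\log(1/\Delta)$ pairs. ∎

Let $\theta_2(\lambda)$ be the probability that there are disjoint infinite open paths from $(0,0)$ and $(1,0)$. By (F1), $\theta_2\le\theta^2$. The next lemma gains a power of $\Delta$.

**Lemma 2.** *There is $\alpha\in(0,1)$ such that $\theta_2\le C\Delta^{2\alpha}\theta^2$ at $\lambda=\lambda_c+\Delta$, for all small $\Delta>0$.*

*Proof.* Take independent copies $\omega,\omega'$ of the graphical representation. Let $S$ be the event that the origin has an infinite open path in both, so that $P(S)=\theta^2$.

Let $\Lambda_l=[-3w_l,3w_l]\times[0,\tau_l]$. Let $O_l$ be the event that there are open paths $\gamma$ in $\omega$ and $\gamma'$ in $\omega'$, each running from the origin until it first reaches the sides or top of $\Lambda_l$, with $\gamma\le\gamma'$ while both are running. These events are increasing, and $O_{l+1}\subset O_l$. Applying (F1) up to time $T$, shifting $\omega'$ by one node and letting $T\to\infty$ gives $\theta_2\le P(O_J\cap S)$. By Lemma 1, it suffices to prove that
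$$P\big((O_l\setminus O_{l+1})\cap S\big)\ge c_0^{26}\,P(O_l\cap S).\tag{10}$$

Let $\sigma$ be the probability that some point of $\Lambda_l$ has an infinite open path. The event $O_l$ depends only on recovery marks in, and arrows leaving, the region $(-3w_l,3w_l)\times[0,\tau_l)$. After its last exit from that region, an infinite path uses none of these marks. Therefore
$$P(O_l\cap S)\le P(O_l)\,\sigma^2.\tag{11}$$

Now measure space in units of $w_l$ and time in units of $\tau_l$. Require the following in $\omega$, and the mirror images in $\omega'$.

(a) There are vertical crossings of $[-3,-2]\times[0,2]$ and $[2,3]\times[0,4]$, and rightward crossings of $[-3,3]\times[0,1]$ and $[-3,3]\times[1,2]$.

(b) There are crossings of $[-4,4]\times[3,4]$ in both horizontal directions, vertical crossings of $[-4,-3]\times[3,6]$ and $[3,4]\times[3,6]$, and a rightward crossing of $[-4,4]\times[5,6]$.

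(c) Some point of $[-3,3]\times[4,5]$ has an infinite open path.

(d) There is no rightward crossing of $[4,5]\times[0,3]$, no leftward crossing of $[-5,-4]\times[0,3]$ or of $[0,1]\times[2,3]$, and no vertical crossing of $[-5,1]\times[2,3]$.

The events $O_l$ and (a)–(c) are increasing. The events in (d) are decreasing and depend on a disjoint region. Each copy carries thirteen crossing requirements. By (5), the Harris inequality and independence, all requirements hold together with $O_l$ with probability at least $c_0^{26}P(O_l)\sigma^2$. By (11), it remains to check that they imply $S$ and exclude $O_{l+1}$.

*They imply $S$.* If $\gamma$ reaches the top of $\Lambda_l$, it meets the first rightward crossing in (a). So in every case the origin is joined to a side of $\Lambda_l$ by time $1$, and hence to one of the vertical crossings in (a). Using the second rightward crossing if needed, it is joined to the right vertical crossing by time $2$.

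The first two crossings in (b) then join the origin to both vertical crossings in (b) by time $4$. The infinite path in (c) starts between these two. Either it meets one of them, or it stays between them until time $6$. In the latter case, the last crossing in (b) leads from the left one to the infinite path. The same argument applies to $\omega'$.

*They exclude $O_{l+1}$.* By (d), every open path from the origin in $\omega$ stays in $(-5,5)$ until time $3$. If it lasts that long, it passes to the right of $1$ during $[2,3]$, and it cannot then return to $0$ by time $3$. So it is positive at time $3$. Likewise, every such path in $\omega'$ is negative at time $3$. Since $\Lambda_{l+1}\supset[-5,5]\times[0,3]$, the event $O_{l+1}$ fails. This proves (10). ∎

The third lemma refines the last-pivotal argument of Aizenman and Barsky (1987).

**Lemma 3.** *If $\theta$ is differentiable at $\lambda$, then $\theta\le\lambda(2\lambda+1)\sqrt{\theta_2}\,\theta'$.*

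*Proof.* Let $A_t$ be the set of nodes reached from $(0,0)$ at time $t$. Let $Z_t$ be the set of $x$ such that $(x,t)$ has an infinite open path, and let $B_t=A_t\cap Z_t$. With sums over ordered pairs of neighbors, define
$$\Pi=\int_0^\infty P(|B_t|=1)\,dt,\qquad \Pi'=\int_0^\infty\sum_{x\sim y}P(x\in A_t,\ B_t=\emptyset,\ y\in Z_t)\,dt .$$
A recovery mark added at the only point of $B_t$ destroys survival. Adding recovery marks at rate $s$ changes the survival probability to $\theta(\lambda/(1+s))$. Fatou's lemma therefore gives $\Pi\le\lambda\theta'$. Adding arrows instead gives $\Pi'\le\theta'$.

The size of $B_t$ can pass from one to two only at an arrow $x\to y$ with $A_{t-}\cap Z_t=\{x\}$ and $y\in Z_t$. By the Mecke formula, the expected number of such arrows is at most $2\lambda\Pi<\infty$. The total time with $|B_t|=1$ is also finite. On survival there is thus a last such arrow, and afterwards $\min B_t$ and $\max B_t$ are disjoint infinite open paths.

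Let $D_{xyt}$ be the event that $(x,t)$ and $(y,t)$ have disjoint infinite open paths. Let $E_{xyt}$ be the event that $x\in A_t$, $y\notin A_t$ and $(A_t\setminus\{x\})\cap Z_t=\emptyset$. The Mecke formula gives
$$\theta\le\lambda\int_0^\infty\sum_{x\sim y}P(E_{xyt}\cap D_{xyt})\,dt .\tag{12}$$

Condition on $A_t$ and on the set $\mathcal C$ of space-time points reached from $(A_t\setminus\{x\})\times\{t\}$. This determines $E_{xyt}$. On that event, infinite paths avoid $\mathcal C$, and the marks outside $\mathcal C$ have their original law.

Let $q$ be the conditional probability that $\{x,y\}$ meets $Z_t$. The conditional probability of $D_{xyt}$ is at most $\theta_2$, and by (F1) it is at most $q^2$. Hence it is at most $\sqrt{\theta_2}\,q$. Finally, if $E_{xyt}$ holds and $\{x,y\}$ meets $Z_t$, then either $B_t=\{x\}$, or $B_t=\emptyset$ and $y\in Z_t$. So (12) gives $\theta\le\lambda\sqrt{\theta_2}\,(2\Pi+\Pi')$. ∎

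Lemmas 2 and 3 give $\theta'(\lambda_c+\Delta)\ge c\Delta^{-\alpha}$ for almost every small $\Delta>0$. Since $\theta$ is nondecreasing, integration proves Theorem 1 for small $\Delta$. Decreasing $c$ covers all $\Delta\le1$. ∎

### Two Comparison Lemmas

The remaining proofs compare virus 1 with a *modulated process* with parameters $(\lambda,\kappa,h)$. Each node $x$ has an independent chain $e_x\in\{0,1\}$ that switches on at rate $h$ and off at rate $\delta$. Arrows into $x$ occur at rate $\lambda(1+\kappa e_x)$ on each edge, and recovery marks occur at rate one.

If the rate of catching virus 2 is at least $h$, the common marks preserve $\eta\ge e$. If it is at most $h$, they preserve $\eta\le e$. Either inequality compares $\xi$ with the modulated process for $\kappa=\kappa_2$.

Part i) of the next lemma is a simple form of a result of Broman (2007).

**Lemma 4.** *On a $d$-regular graph, the modulated process dominates the contact process with rate $\lambda(1+\kappa p_*)$ and the same initial state in each of the following cases.*

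*i) $\kappa>0$, all chains start on, and $p_*=h/(h+\delta+d\lambda\kappa)$.*

*ii) $-\min\{1/2,\delta/(2d\lambda)\}\le\kappa<0$, $p_*=2h/\delta\le1$, and the chains start on independently with probability at most $p_*$.*

*Proof.* Let $p(t)$ be the conditional probability that $e_x(t)=1$, given the arrows into $x$ up to time $t$. By Bayes' rule, $p$ jumps to $(1+\kappa)p/(1+\kappa p)$ at an arrow. Between arrows,
$$\dot p=h(1-p)-\delta p-d\lambda\kappa\,p(1-p).$$
In case i), jumps are upward and $\dot p\ge h-(h+\delta+d\lambda\kappa)p$, so $p\ge p_*$. In case ii), jumps are downward and $\dot p\le h-\delta p/2$, so $p\le p_*$.

In both cases, the arrows on each incoming edge have intensity $\lambda(1+\kappa p(t-))\ge\lambda(1+\kappa p_*)$ in this filtration. Keep an arrow at time $t$ with probability $(1+\kappa p_*)/(1+\kappa p(t-))$. The retained arrows have constant intensity, so they form independent Poisson processes by Watanabe's theorem (Brémaud, 1981). ∎

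The upper bound compares derivatives, following the method of Aizenman and Grimmett (1991).

**Lemma 5.** *There are $\kappa_0,c_1,C_1>0$, depending only on $G$ and $\delta$, with the following property. If $\lambda\in[\lambda_c,2\lambda_c]$ and $0<h\le4\delta$, then the modulated process on $G$ satisfies, from any initial state,*
$$\limsup_{t\to\infty}P(\xi_o(t)=1)\le\begin{cases}\theta(\lambda e^{C_1\kappa h}),&0\le\kappa\le\kappa_0,\\ \theta(\lambda e^{c_1\kappa h}),&-\kappa_0\le\kappa<0.\end{cases}$$

*Proof.* Say that *connection* occurs if an open path joins time $0$ to $(o,T)$. We differentiate its probability on a finite subgraph, with constants independent of the subgraph and of $T$. Afterwards we exhaust $G$ and let $T\to\infty$. For small $\kappa_0$, all arrow intensities below lie in $[\lambda_c/4,8\lambda_c]$.

*Step 1: changing the intensity at one node.* Fix deterministic arrow intensities, a node $x$ and a time interval $I$ of length $\ell$. Let $F(s)$ be the probability of connection when the intensity on each edge into $x$ is raised by $s$ during $I$. Call a potential arrow *pivotal* if adding it turns non-connection into connection. By the Russo formula, $F'$ is the integral of the probability of being pivotal, over potential arrows into $x$ during $I$. We claim that
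$$|F''|\le C(1+\ell)F'.\tag{13}$$

The second derivative integrates the expected second difference over pairs of potential arrows $a,a'$. That difference is negative only if $a$ is pivotal, which gives $F''\ge-d\ell F'$. It is positive only on the event $W$ that adding both arrows gives connection while adding either one alone does not.

Let $a$ be the earlier arrow, at time $t$. On $W$, node $x$ is healthy at time $t$ in the process started from full infection, and $a$ infects it. Obtain $\omega^\circ$ from the configuration $\omega$ by deleting all recovery marks at $x$ and all arrows into $x$ during $(t,t+1]$.

In $\omega^\circ$, node $x$ stays healthy throughout this window, so there is no connection. In $\omega^\circ+a+a'$, it stays infected throughout, so there is connection. Thus either $a$ is pivotal in $\omega^\circ$, or $a'$ is pivotal in $\omega^\circ+a$.

The law of $\omega^\circ$ is that of $\omega$ conditioned on the event $U_t$ that the window contains none of these marks, and $P(U_t)\ge c$. Therefore
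$$P(W)\le C\,P(a\text{ pivotal})+C\,P(U_t,\ a'\text{ pivotal in }\omega+a).$$
The first term integrates to at most $C\ell F'$. At most $\ell+1$ arrows into $x$ during $I$ can each be followed by an empty unit window. By the Mecke formula in $a$, the second term therefore integrates to at most $C(1+\ell)F'$. This proves (13), and hence
$$F'(s)\le e^{C(1+\ell)|s-s'|}F'(s').\tag{14}$$

In the next two steps, $\Sigma$ denotes the integral, over all potential arrows, of the probability of being pivotal, averaged over the environment.

*Step 2: $\kappa\ge0$.* At each node, place intervals whose starting times form a rate-$h$ Poisson process on $\mathbb R$ and whose lengths are exponential with rate $\delta$. A given time is covered with probability $1-e^{-h/\delta}$. This exceeds $h/(h+\delta)$, the limiting on-probability of a chain that starts on. Coverage begins at rate $h$ and ends at rate at most $\delta$. So, from some time onward, we can couple the on-periods to lie inside the covered set.

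It suffices to bound the probability $F(\lambda,h)$ of connection when the intensity is $\lambda(1+\kappa)$ on the covered set and $\lambda$ elsewhere. The Russo formula gives $\partial_\lambda F\ge\Sigma$. Adding an interval raises the intensity on it by at most $\kappa\lambda$. Applying (14) conditionally on the other intervals gives, for small $\kappa_0$,
$$\partial_hF\le\kappa\lambda\,\Sigma\int_0^\infty \ell\,e^{C(1+\ell)\kappa\lambda}\,\delta e^{-\delta\ell}\,d\ell\le C_1\kappa\lambda\,\partial_\lambda F.$$
So $s\mapsto F(\lambda e^{C_1\kappa(h-s)},s)$ is nonincreasing, and $F(\lambda,h)\le F(\lambda e^{C_1\kappa h},0)$.

*Step 3: $\kappa<0$.* Chain $e_x$ is on throughout $[j,j+1)$ if there is an on-mark in $[j-1,j)$ and no off-mark in $[j-1,j+1)$. Write the indicator that $[j,j+1)$ has no off-mark as $\max\{X_j,Y_j\}$, with all $X_j,Y_j$ i.i.d. Bernoulli. For $j\ge1$, select the cell $\{x\}\times[j,j+1)$ if $[j-1,j)$ has an on-mark and $Y_{j-1}=X_j=1$. Cells are then selected independently, with a probability $p\ge ch$, and the chain is on in every selected cell.

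It suffices to bound the probability $F(\lambda,p)$ of connection when the intensity is $\lambda(1+\kappa)$ in selected cells and $\lambda$ elsewhere. Now $\partial_\lambda F\le\Sigma$. Applying (14) with $\ell=1$ to each cell gives
$$\partial_pF\le-c|\kappa|\lambda\Sigma\le c\kappa\lambda\,\partial_\lambda F.$$
As in Step 2, $F(\lambda,p)\le F(\lambda e^{c\kappa p},0)$. ∎

### Proof of Theorem 2

i) For $0<\Delta<\lambda_c/2$, set
$$\vartheta=\theta(\lambda_c+\Delta),\quad \lambda_0=\lambda_c-\Delta,\quad R_0=\frac1{1+\kappa_1\vartheta/8},\quad b=\frac{\kappa_1\vartheta}{8(1+\kappa_1)},\quad h=\delta R_0b.$$
For the parameters $(\lambda_0,\kappa_2,h)$, the number $p_*$ in Lemma 4 i) is at least $c\vartheta$, with $c$ independent of $\Delta$. By steepness, we can choose $\Delta$ so that
$$\lambda_0(1+\kappa_2p_*)\ge\lambda_c+\Delta.\tag{15}$$
With $g=1-R_0\in(0,1)$, direct substitution gives
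$$R_0\big(1+\kappa_1u-(1+\kappa_1)v\big)\ge1+g\qquad\text{whenever }u\ge\vartheta/2,\ v\le2b.\tag{16}$$

By monotonicity, it is enough to treat $(\lambda,R)=(\lambda_0,R_0)$. Until $v$ first reaches $b$, virus 2 is caught at rate at least $h$. Lemma 4 i) and (15) then give $u\ge\vartheta$. At a first time with $v=b$, (2) and (16) would give $\dot v>0$, which is impossible. Hence $v_\infty\ge b$ and $u_\infty\ge\vartheta$.

ii) Since $G$ is not steep, $\theta(\lambda_c+\Delta)\le C\Delta$ for all $\Delta\ge0$. By monotonicity, we may take $\lambda=\lambda_c$ and $R=1$. Assume that $\kappa_1\le1$ and that $\kappa_2$ is small enough for Lemma 5.

After any time $t_0$, virus 2 is caught at rate at most $h=2\delta v(t_0)$. Lemma 5 gives $u_\infty\le C\kappa_2v(t_0)$, and so $u_\infty\le C\kappa_2v_\infty$. By (2), $\frac{d}{dt}\log v\le\delta(\kappa_1u-v)$. If $v_\infty>0$, this forces
$$v_\infty\le\kappa_1u_\infty\le C\kappa_1\kappa_2v_\infty,$$
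which is false for small couplings. Thus $v_\infty=0$, and then $u_\infty=0$. ∎

### Proof of Theorem 3

Let $s\le1$. If $v_\infty>0$, then (2) gives $R(1+\kappa_1u_\infty)\ge1$. Hence $v_\infty=0$ for small $s$, and in general
$$v_\infty>0\ \Longrightarrow\ u_\infty\ge u_*:=(1/R_0-1)/\kappa_1.\tag{17}$$

Split the virus-1 arrows into basic ones, of rate $\lambda$, and extra ones, of rate $\kappa_2\lambda$, that work only when the target carries virus 2. Suppose that $\xi_o(t+T)=1$. Then a basic open path leads to $(o,t+T)$, either from time $t$ or from a working extra arrow after time $t$.

The first event has probability at most $\theta_T$, the probability that the contact process with rate $\lambda_0$ survives to time $T$ from one node. The state of a target just before an extra arrow is independent of all later marks. By the Mecke formula, the second event therefore has probability at most $C_Tv(t)$. Thus
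$$u_\infty\le\theta_T+C_Tv_\infty ,$$
with $C_T$ independent of $s\le1$. Also $\theta_T\to0$, because $\lambda_0<\lambda_c$.

It follows that $v_\infty=0$ implies $u_\infty=0$. Choose $T$ with $\theta_T\le u_*/2$. By (17), $v_\infty>0$ implies $v_\infty\ge u_*/(2C_T)$. So the two prevalences are either both zero or both at least a fixed $\rho>0$. They are nondecreasing in $s$, zero for small $s$, and positive at $s=1$. ∎

### Proof of Theorem 4

By Theorem 1, we can choose the parameters as in the proof of Theorem 2 i). By monotonicity, take $(\lambda,R)=(\lambda_0,R_0)$. Let $\tau$ be the first time at which some $v_i<b$ or some $u_i<\vartheta/2$. We bound the probability of each possibility.

*Virus 1 does not fail first.* By Lemma 4 i) and (15), $\xi$ dominates, up to time $\tau$, a contact process $\zeta$ on the ring with rate $\lambda_c+\Delta$, started from full infection.

First consider the contact process on $\mathbb Z$ with this rate, and let $\nu$ be its upper invariant measure. By (F3), $\nu$ dominates a product measure of some density $q>0$. By invariance, it also dominates the law obtained by running the process from that product measure for a time $t$.

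By duality, that law has density $E[1-(1-q)^{|A_t|}]$, where $A_t$ is the process started from one node. This tends to $\vartheta$, since $|A_t|\to\infty$ on survival. Fix a large $t$, and keep only paths that stay within a large distance $r$ of their endpoint. We conclude that $\nu$ dominates a field of density at least $0.9\vartheta$ to which (F4) applies. So does the process on $\mathbb Z$ started from full infection, at every fixed time.

Now split the ring into two half-arcs, and extend each by a margin of $\lfloor n/5\rfloor$ nodes on both sides. For large $n$, each extended arc embeds in $\mathbb Z$; small $n$ is covered by increasing $C$. If both margins of a half-arc are crossed vertically during $[0,T]$, then $\zeta$ agrees on that half-arc, up to time $T$, with a process on $\mathbb Z$ started from full infection.

Let $X$ be the extinction time of a fully infected margin. The Markov property and monotonicity give $EX\le T+P(X>T)EX$. So, by (F3), the crossing fails with probability at most $T/EX\le CTe^{-cn}$.

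Apply (F4) to the two processes on $\mathbb Z$, for the part of each $\mathcal N_i$ in each half-arc, at the points of a fine time grid. Apply (F5) between grid points. Since $k<n$, we obtain that, outside an event of probability $Cn(1+T)e^{-ck}$,
$$\frac1k\sum_{j\in\mathcal N_i}\zeta_j(t)\ge\vartheta/2\qquad\text{for all }i\text{ and }t\le T.$$

*Virus 2 does not fail first.* Fix $i$ and let $Y=kv_i$, which moves by steps of $\pm1$. Suppose that $t<\tau$ and $v_i\le b(1+g/2)$. The downward rate of $Y$ is at most $k\delta b(1+g/2)$. By (16), its upward rate is at least
$$\delta R_0b\sum_{j\in\mathcal N_i}(1-\eta_j)(1+\kappa_1\xi_j)\ge k\delta R_0b\big(1+\kappa_1u_i-(1+\kappa_1)v_i\big)\ge k\delta b(1+g).$$
With $z=(1+g)/(1+g/2)>1$, the process $z^{-Y}$ is therefore a supermartingale in this range.

Each entry of $v_i$ into the range from above leads to $v_i<b$, by time $\tau$ and before an exit above, with probability at most $z^{1-kbg/2}$. The expected number of entries by time $T$ is at most $\delta kT$. A union bound over $i$ completes the proof, with $\rho=\min\{b,\vartheta/2\}$. ∎

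### Proof of Theorem 5

Take $\kappa_0\le\min\{1/2,\delta/(4d\lambda_c)\}$ small enough for Lemma 5. For $0<\Delta\le\lambda_c/2$, set
$$\lambda=\lambda_c+2\Delta,\qquad \vartheta=\theta(\lambda_c+\Delta),\qquad b=|\kappa_1|\vartheta/4,\qquad R=1/(1-2b).$$
By steepness, we can choose $\Delta$ so that
$$\lambda e^{c_1\kappa_2\delta b/2}<\lambda_c.\tag{18}$$

i) As long as $v\le2a$, virus 2 is caught at rate at most $h=2\delta Ra$. By Lemma 4 ii), $\xi$ then dominates a contact process with rate $\lambda(1-4|\kappa_2|Ra)$. For small $a$ this rate is at least $\lambda_c+\Delta$, so $u\ge\vartheta$. Since $u^\circ\ge u-v$, equation (2) gives
$$\dot v\le\delta v\,[R(1-|\kappa_1|\vartheta)-1]=-2\delta Rb\,v.$$
Hence $v$ never reaches $2a$, it tends to zero, and $u\ge\vartheta$ at all times.

ii) As long as $v\ge b$, virus 2 is caught at rate at least $h=\delta b/2$. So $\xi$ is dominated by the modulated process with parameters $(\lambda,\kappa_2,h)$, started from full infection with all chains on. Its prevalence $F_t$ does not depend on $a$, and $F_t\to0$ by Lemma 5 and (18).

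Also $u(t)\le ae^{d\lambda t}$. For small $a$, we therefore have
$$u(t)\le\min\{F_t,ae^{d\lambda t}\}<b$$
until $v$ first reaches $b$. At such a time, (2) would give $\dot v>\delta v[R(1-2b)-1]=0$, which is impossible. Thus $v>b$ at all times, and $u(t)\le F_t\to0$. Equation (2) is then a logistic equation with a vanishing perturbation, so $v(t)\to1-1/R$. ∎
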